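# The optimal rate of separating pointlike and curvelike singularities by wavelets and $\alpha$-shearlets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Goeßmann proved that $l_1$-minimization over bandlimited wavelets and $\alpha$-shearlets, $1\le\alpha<2$, separates point singularities from a line singularity with error $o(2^{-Nj})$ at scale $j$, for every $N$. We determine how small this error can be. For the best frequency window, and in the worst case over the positions of the components, it is $\exp(-2^{(\kappa+o(1))j})$. Here $\kappa=2-\alpha$ for a segment, and $\kappa=\min\{2-\alpha,2/3\}$ for a simple closed analytic curve with nonvanishing curvature. The optimal window is built by a random construction, which makes the signs of the wavelet coefficients of a point cancel along every line. Cluster coherence alone gives the exponent $(2-\alpha)/2$, and this is the true exponent for another, equally regular window. For $\alpha=2$ we show that no window gives rapid convergence.

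## 1. Introduction

An image often contains pointlike and curvelike features that one would like to study apart. A standard method splits it into two summands so that the wavelet coefficients of the first and the curvelet or shearlet coefficients of the second have the least total $l_1$ norm. Donoho and Kutyniok [6] proved that the relative error of this method tends to zero at fine scales. Their argument rests on clustered sparsity and cluster coherence. It has since been carried over to shearlets [13], to three dimensions [9], and to problems with missing data or more components [3, 5].

The fastest rate we know of for this problem is due to Do and Goeßmann [4]. They use $\alpha$-shearlets, whose elements at scale $j$ have length $2^{-\alpha j}$ and width $2^{-2j}$. For a line singularity and every $\alpha\in[1,2)$ they obtain the error $o(2^{-Nj})$ for all $N$. This bound is the same for all $\alpha$, although the shearlets degenerate into wavelets as $\alpha\to2$. It also leaves open whether the error is simply zero for large $j$, as is common in sparse recovery.

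We therefore ask: *what is the true size of the error, and how does it depend on $\alpha$?* We are not aware of an earlier lower bound, or of an upper bound beyond $o(2^{-Nj})$.

### 1.1. Our contributions

First, we give a recovery guarantee that uses the signs of the coefficients of the pointlike part (Theorem 3.2), and a necessary condition for a small error (Proposition 3.3). Second, we construct a window for which these signs have square-root cancellation along all lines (Proposition 4.4). Finally, we determine the optimal doubly exponential rate (Theorem 5.1). For a segment, its exponent increases with the anisotropy. For a curved singularity, it stops increasing at $\alpha=4/3$, before parabolic scaling is reached.

Sign-dependent recovery conditions go back to Fuchs [7]; see [17] for the analysis setting. Random signs were used in [2, 16] to pass the square-root barrier of coherence arguments. In those papers the signal is random. Here it is deterministic, and the randomness is placed once and for all in the frame.

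## 2. Formulation of the problem

### 2.1. Notation and basic definitions

We work in the real space $L^2(\mathbb R^2)$, with $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and inverse transform $\check f$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $Q_r=[-r,r]^2$ and $\operatorname{sgn}0=0$. For a frame $\Phi=(\phi_i)$, the analysis operator is $\Phi^*f=(\langle f,\phi_i\rangle)_i$. A *synthesis pseudo-dual* $\Phi^d$ satisfies $f=\sum_i\langle f,\phi_i\rangle\phi_i^d$ for all $f$.

Throughout, $\alpha\in[1,2]$, the scale $j$ is large, and
$$R=2^{2j},\qquad M=2^{(2-\alpha)j},\qquad L=M/R .$$
Thus $1\le M\le R^{1/2}$. Constants $c,C>0$ never depend on $j$ or on the positions of the components. Estimates containing $N$ hold for every $N$, and those containing $\nu$ hold for every $\nu\in(0,1)$. A quantity is *negligible* if it is $O(R^{-N})$ for every $N$.

Let $\mathcal G$ be the intersection of the Gevrey classes of order $s>1$. That is, $u\in\mathcal G$ if for each $s>1$ we have $|\partial^ku|\le C_s^{1+|k|}(k!)^s$ on compact sets. A family is *bounded in $\mathcal G$* if these constants are uniform.

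We use the following standard facts [15]. The class $\mathcal G$ contains the real analytic functions and cutoff functions (see also Subsection 4.4). Products and compositions preserve bounded families. A bounded family with a common compact support satisfies
$$|\hat u(x)|\le C_\nu\exp(-|x|^\nu).\tag{2.1}$$

### 2.2. Outline

Section 3 contains the two abstract results. Section 4 describes the components and the frames, and constructs the new windows. Section 5 states and proves the main theorem. Section 6 lists what remains open.

### 2.3. Recovery via $l_1$-minimization

Let $\Phi_1,\Phi_2$ be frames with bounds $(A_1,B_1)$ and $(A_2,B_2)$. Let $f=\mathcal P+\mathcal C$, and assume that
$$p=\Phi_1^*\mathcal P\quad\text{and}\quad q=\Phi_2^*\mathcal C$$
belong to $l_1$. The algorithm of [4, 6] returns
$$(\mathcal P^\star,\mathcal C^\star)\in\operatorname*{arg\,min}_{f_1+f_2=f}\ \|\Phi_1^*f_1\|_1+\|\Phi_2^*f_2\|_1.\tag{2.2}$$
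Minimizers exist, since the functional is coercive and weakly lower semicontinuous. Both components have the same error, because $\mathcal P^\star-\mathcal P=\mathcal C-\mathcal C^\star$.

## 3. Theoretical guarantee for component separation

### 3.1. A guarantee via signed cluster coherence

**Definition 3.1.** Fix synthesis pseudo-duals $\Phi_1^d,\Phi_2^d$, index sets $\Lambda_1,\Lambda_2$, and a sequence $s$ supported in $\Lambda_1$ with $|s_i|\le1$. The *cluster coherences* [4, 6] are
$$\mu_1=\sup_k\sum_{i\in\Lambda_1}|\langle\phi_{1i},\phi_{2k}^d\rangle|,\qquad \mu_2=\sup_i\sum_{k\in\Lambda_2}|\langle\phi_{2k},\phi_{1i}^d\rangle|.$$
The *signed cluster coherence* and the *representation errors* are
$$\mu_s=\sup_k\Big|\sum_{i\in\Lambda_1}s_i\langle\phi_{1i},\phi_{2k}^d\rangle\Big|,\qquad\delta_1=\|p\|_1-\langle s,p\rangle,\qquad\delta_2=\|1_{\Lambda_2^c}q\|_1 .$$

Note that $\mu_s\le\mu_1$ and $\|1_{\Lambda_1^c}p\|_1\le\delta_1$. The quantity $\mu_s$ with $s=1_{\Lambda_1}$ appears in [3]. The guarantee in [4] requires $\mu_1,\mu_2<1/2$. The next one allows $\mu_1$ to be large.

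**Theorem 3.2.** *If $\mu_2\le1/2$ and $\mu_s+2\mu_1\mu_2<1$, then every solution of (2.2) satisfies*
$$\|\mathcal P^\star-\mathcal P\|_2\le\frac{2A_2^{-1/2}(\delta_1+\delta_2)}{1-\mu_s-2\mu_1\mu_2}.$$

*Proof.* Put $a_i=\Phi_i^*(\mathcal P^\star-\mathcal P)\in l_1$. Expanding $\mathcal P^\star-\mathcal P$ in the two pseudo-duals gives
$$|\langle s,a_1\rangle|\le\mu_s\|a_2\|_1,\qquad\|1_{\Lambda_2}a_2\|_1\le\mu_2\|a_1\|_1\le\mu_2\|1_{\Lambda_1^c}a_1\|_1+\mu_1\mu_2\|a_2\|_1 .$$
By the triangle inequality,
$$\|p+a_1\|_1\ge\|p\|_1-2\delta_1+\langle s,a_1\rangle+\|1_{\Lambda_1^c}a_1\|_1,$$
$$\|q-a_2\|_1\ge\|q\|_1-2\delta_2+\|a_2\|_1-2\|1_{\Lambda_2}a_2\|_1 .$$
By minimality, the left sides add up to at most $\|p\|_1+\|q\|_1$. Hence
$$(1-2\mu_2)\|1_{\Lambda_1^c}a_1\|_1+(1-\mu_s-2\mu_1\mu_2)\|a_2\|_1\le2(\delta_1+\delta_2).$$
Finally, $\|\mathcal P^\star-\mathcal P\|_2\le A_2^{-1/2}\|a_2\|_1$. ∎

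### 3.2. A necessary condition

**Proposition 3.3.** *Suppose that some solution of (2.2) has $\|\mathcal P^\star-\mathcal P\|_2\le E$, and put $\Delta=\max\{B_1,B_2\}^{1/2}E$. Then, whenever $\Phi_1^*h,\Phi_2^*h\in l_1$,*
$$\big|\langle\operatorname{sgn}p,\Phi_1^*h\rangle-\langle\operatorname{sgn}q,\Phi_2^*h\rangle\big|\le2\|1_{\{|p|\le\Delta\}}\Phi_1^*h\|_1+2\|1_{\{|q|\le\Delta\}}\Phi_2^*h\|_1 .$$

*Proof.* Let $p^\star=\Phi_1^*\mathcal P^\star$ and $q^\star=\Phi_2^*\mathcal C^\star$. The function $t\mapsto\|p^\star+t\Phi_1^*h\|_1+\|q^\star-t\Phi_2^*h\|_1$ is minimal at $0$. Its one-sided derivatives, computed by dominated convergence, give
$$\big|\langle\operatorname{sgn}p^\star,\Phi_1^*h\rangle-\langle\operatorname{sgn}q^\star,\Phi_2^*h\rangle\big|\le\|1_{\{p^\star=0\}}\Phi_1^*h\|_1+\|1_{\{q^\star=0\}}\Phi_2^*h\|_1 .$$
Since $\|p-p^\star\|_\infty\le\Delta$, we have $|\operatorname{sgn}p-\operatorname{sgn}p^\star|+1_{\{p^\star=0\}}\le2\cdot1_{\{|p|\le\Delta\}}$. The same holds for $q$. ∎

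## 4. Component separation

### 4.1. Mathematical model of components

The pointlike part is $\mathcal P(x)=|x-x_0|^{-\lambda}$ with $0<\lambda<2$. The curvelike part is a translate of a measure $\mathcal C=\int w(t)\delta_{\sigma(t)}dt$ of one of two types.

* A *segment*: $\sigma(t)=(t,0)$, and $w\in\mathcal G$ is nonnegative, nonzero and compactly supported.
* An *oval*: $\sigma$ is a regular, simple, closed, real analytic curve with nonvanishing curvature, and $w>0$ is real analytic.

We parametrize an oval by the angle $t$ of its outer normal $n(t)=(\cos t,\sin t)$. Then $\sigma'=\varrho\,n'$, where $\varrho>0$ is the radius of curvature. The support function $H=\sigma\cdot n$ satisfies $H+H''=\varrho$.

**Lemma 4.1.** *Let $\mathcal C$ be an oval, and let $\vartheta=\vartheta_j\to0$ with $R\vartheta^2\to\infty$. Given a unit vector $\theta$, define $t_\pm$ by $n(t_\pm)=\pm\theta$. There is a splitting $\mathcal C=\mathcal C^++\mathcal C^-+\mathcal C^0$ into positive measures with the following properties, uniformly in $\theta$.*

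*(i) On $\operatorname{supp}\mathcal C^\pm$ we have $|x-\sigma(t_\pm)|\le C\vartheta$ and $|(x-\sigma(t_\pm))\cdot\theta|\le C\vartheta^2$.*

*(ii) If $|\xi|\asymp R$ and $\xi$ makes an angle at most $\vartheta$ with $\theta$ or $-\theta$, then*
$$|\widehat{\mathcal C^\pm}(\xi)|\ge cR^{-1/2},\qquad|\widehat{\mathcal C^0}(\xi)|\le C_\nu\exp(-(R\vartheta^2)^\nu).$$

*Proof.* Take $\beta\in\mathcal G$ with $1_{[-2,2]}\le\beta\le1_{[-4,4]}$, and give $\mathcal C^\pm$ the density $w(t)\beta((t-t_\pm)/\vartheta)$. Then (i) follows from Taylor's formula.

In $\widehat{\mathcal C^\pm}(\xi)$ substitute $t=t_\pm+\vartheta u$. Up to an additive constant, the phase is $R\vartheta^2S(u)$. The function $S$ is bounded in $C^\infty[-4,4]$ and satisfies $|S''|\asymp1$. Its only critical point lies in $[-1,1]$. Stationary phase [11, Theorem 7.7.5] gives $|\widehat{\mathcal C^\pm}(\xi)|\asymp\vartheta(R\vartheta^2)^{-1/2}$.

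Next, cut $\mathcal C^0$ into $O(1/\vartheta)$ pieces on intervals of length at most $\vartheta/2$, using a rescaled partition of unity in $\mathcal G$. Let $t_0$ lie in the support of a piece. Its distance $d$ from the zeros of $\xi\cdot\sigma'$ is at least $\vartheta$. With $t=t_0+\vartheta u$, the phase is a constant plus $R\vartheta d\,S(u)$. Here $|S'|\asymp1$ on $[-\frac12,\frac12]$, and $S$ is holomorphic and uniformly bounded on a fixed neighbourhood of this interval. Take $S(u)$ as the new variable. By (2.1), the piece contributes at most $C_\nu\vartheta\exp(-(R\vartheta^2)^\nu)$. ∎

### 4.2. Wavelet frames

A *window* is a smooth even function $\Theta:\mathbb R^2\to[0,\pi/2]$ that equals $0$ on $Q_{1/32}$ and $\pi/2$ outside $Q_{1/16}$. Put
$$\hat\Omega=\cos\Theta,\qquad W(\xi)=\sqrt{\hat\Omega^2(\xi/4)-\hat\Omega^2(\xi)}=\sin\Theta(\xi)\cos\Theta(\xi/4),\qquad\hat F_j=W_j=W(4^{-j}\cdot).$$
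This is the construction of [4], with the same supports, except that $\hat\Omega$ need not be a tensor product. The integer translates of $\Omega$, together with
$$\psi_{j',m}=4^{-j'}F_{j'}(\cdot-x_{j',m}),\qquad x_{j',m}=4^{-j'}m,\quad j'\ge0,\ m\in\mathbb Z^2,$$
form a Parseval frame $\Psi$.

We write $\mathcal P_j=F_j*\mathcal P$ and $\mathcal C_j=F_j*\mathcal C$. Since $|x|^{-\lambda}$ has Fourier transform $c_\lambda|\xi|^{\lambda-2}$ with $c_\lambda>0$, we have $\|\mathcal P_j\|_2\asymp R^{\lambda-1}$. Define real Schwartz functions $g_0,g_1$ by
$$\hat g_0=W^2|\xi|^{\lambda-2},\qquad\hat g_1=\sin\Theta\cos\Theta\,|\xi|^{\lambda-2}.$$
The coefficients $p_{j',m}=\langle\mathcal P_j,\psi_{j',m}\rangle$ vanish for $|j'-j|>1$. Because $W(\xi)W(4\xi)=\sin\Theta(\xi)\cos\Theta(\xi)$, for $j'=j-1,\,j,\,j+1$ they are, up to fixed positive factors,
$$R^{\lambda-1}g_1(4m-Rx_0),\qquad R^{\lambda-1}g_0(m-Rx_0),\qquad R^{\lambda-1}g_1(m-4Rx_0).\tag{4.1}$$

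### 4.3. The dual pair of bandlimited $\alpha$-shearlet frames

We recall the frames $\Phi,\Phi^d$ of [4], which build on [8]. Let $v$ be a real smooth bump supported in $[-\frac32,\frac32]$ with $\sum_lv(\cdot-l)^2=1$. The elements of $\Phi$ in the vertical cone are given by
$$\hat\phi_\eta(\xi)=2^{-(2+\alpha)j'/2}\chi_{\rm v}(\xi)W_{j'}(\xi)\,v\big(2^{(2-\alpha)j'}\xi_1/\xi_2-l\big)e^{-2\pi i\xi\cdot x_\eta},$$
where $\eta=(j',l,k,{\rm v})$, $|l|\le\lceil2\cdot2^{(2-\alpha)j'}\rceil$, $k\in\mathbb Z^2$, and $x_\eta=(2^{-\alpha j'}k_1,\,4^{-j'}(k_2-lk_1))$. The horizontal cone is obtained by exchanging the coordinates, and there is a low-pass part.

The frame $\Phi^d$ has cutoffs $\gamma_\iota$ in place of $\chi_\iota$, where $\sum_{\iota\in\{0,\rm h,v\}}\chi_\iota\gamma_\iota=1$. It is a dual of $\Phi$ [4, Section 4.3]. We take all cutoffs real and even. The functions $\chi_{\rm v},\gamma_{\rm v}$ are supported in $\{|\xi_1|\le\frac32|\xi_2|\}$, and for $|\xi|\ge1$ they depend only on the direction of $\xi$. We call the frames *Gevrey* if $\Theta,v,\chi_\iota,\gamma_\iota\in\mathcal G$.

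A *band* is a triple $b=(j',l,\iota)$. Its elements are translates $\phi_\eta=\phi_b(\cdot-x_\eta)$ of one real even function. Its *normal* $\theta_b$ is the unit vector along $(2^{-(2-\alpha)j'}l,1)$, with the coordinates exchanged if $\iota={\rm h}$. Put
$$|x|_b=R|x\cdot\theta_b|+L^{-1}|x\cdot\theta_b^\perp|.$$

**Lemma 4.2.** *The following hold for the bands with $|j'-j|\le2$.*

*(i) On the spectra of $\phi_b$ and $\phi_b^d$ we have $|\xi|\asymp R$ and $|\xi\cdot\theta_b^\perp|\le C/L$. An arc of length $\vartheta$ contains $O(1+M\vartheta)$ of the vectors $\pm\theta_b$. The centres $x_\eta$ of a band are uniformly separated in $|\cdot|_b$.*

*(ii) Let $u$ be $\phi_b$ or $\phi_b^d$, or the convolution of either with $F_{j''}$, $|j''-j|\le2$. Then*
$$|\partial_{\theta_b}^{k_1}\partial_{\theta_b^\perp}^{k_2}u(x)|\le C_{k,N}R^{k_1}L^{-k_2}\cdot RM^{-1/2}\langle|x|_b\rangle^{-N}.$$
*For Gevrey frames, $|u(x)|\le C_\nu R\exp(-|x|_b^\nu)$.*

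*Proof.* Part (i) is read off from the definition. For (ii), take $j'=j$ and $\iota={\rm v}$; the other cases are the same. Substitute $\xi=R((z_1+lz_2)/M,z_2)$. Then $RM^{-1/2}\hat u$ becomes a function of $z$ supported in $\{|z_1|\le\frac38,\ \frac1{48}\le|z_2|\le\frac14\}$. Since $|l|\le3M$, these functions are bounded in $C^\infty$, and in $\mathcal G$ for Gevrey frames. The Jacobian is $R^2/M$. The variable dual to $z$ is $(x_1/L,\,R(x_2+lx_1/M))$, whose length is comparable to $|x|_b$. ∎

In particular, for wavelets and shearlets of scales between $j-2$ and $j+2$,
$$|\langle\phi_\eta,\psi_{j'',m}\rangle|+|\langle\phi_\eta^d,\psi_{j'',m}\rangle|\le C_NM^{-1/2}\langle|x_{j'',m}-x_\eta|_b\rangle^{-N}.\tag{4.2}$$

### 4.4. Windows with prescribed tails

We now construct windows for which the signs of $g_0$ and $g_1$ can be controlled. Put
$$\omega(x)=\int_0^{|x|}\frac{dt}{\log^2(e+t)}\asymp\frac{|x|}{\log^2(e+|x|)}.$$
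This weight is increasing and concave in $|x|$, hence subadditive. Also, $\omega(t)/t$ decreases to zero and $\int_1^\infty\omega(t)t^{-2}dt<\infty$. Ingham's construction [12] therefore gives probability densities on $\mathbb R$, with arbitrarily small support, whose Fourier transforms are $O(e^{-3\omega})$. Take a tensor product and average over rotations. This yields a radial probability density $\varphi$ supported in $\{|\xi|\le1/512\}$ with $|\check\varphi|\le Ce^{-3\omega}$.

Let $\Theta_0$ be the convolution of $\varphi$ with the step function equal to $0$ on $Q_{5/128}$, to $\pi/8$ on $Q_{7/128}\setminus Q_{5/128}$, and to $\pi/2$ elsewhere. Let $\xi^0=(0,3/64)$ and $\varphi_0=\varphi(\cdot-\xi^0)+\varphi(\cdot+\xi^0)$. For numbers $Z_n=Z_{-n}\in[-1,1]$, define
$$\Theta=\Theta_0+\varphi_0Y,\qquad Y(\xi)=\sum_{n\in\mathbb Z^2}Z_na_ne^{-2\pi in\cdot\xi},\qquad a_x=c_0\langle x\rangle^{-3}e^{-\omega(x)}.\tag{4.3}$$
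We fix $c_0>0$ so small that $|\varphi_0Y|\le\pi/24$ for all choices of the $Z_n$. Then $\Theta$ is a window in $\mathcal G$, and
$$\sin2\Theta\ge\tfrac12\quad\text{and}\quad\cos2\Theta\ge\tfrac12\qquad\text{on }\operatorname{supp}\varphi_0.\tag{4.4}$$

The functions $g_0,g_1$ depend nonlinearly on the $Z_n$. Far from the origin, however, they are close to local linear averages of them.

**Lemma 4.3.** *Let $g\in\{g_0,g_1\}$. Uniformly in $\lambda\in[0,2]$ and in the $Z_n$, we have $|\nabla g|+|\partial_\lambda g|\le Ce^{-\omega}$. Moreover, for $D\ge2$ and $|x|\ge2D^2$,*
$$g(x)=X(x)+O\big(e^{-\omega(x)-\sqrt D}\big),\qquad X(x)=\sum_{|n-x|\le D^2}Z_na_nG(x-n).$$
*The function $G$ is real and even, and involves only those $Z_n$ with $|n|\le D$. It satisfies $|G|\le Ce^{-\omega}$ and $c\varphi_0\le\hat G\le C\varphi_0$. In particular, $G(x)\ge c$ for $|x|\le1$.*

*Proof.* For a nonnegative subadditive weight $\tilde\omega$, let $\|u\|_{\tilde\omega}=\int e^{\tilde\omega}\,d|\check u|$, where $\check u$ may be a measure. This is the norm of a unital Banach algebra, of Beurling type [1]. The convolution of $\varphi$ with any integrable function has finite norm $\|\cdot\|_{2\omega}$. Hence so do $\Theta_0$ and $\varphi_0$. Also $\|Y\|_\omega\le C$.

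Convolution with $\varphi$ reproduces harmonic functions. Thus $\varphi*1_{Q_1}=1$ and $\varphi*(\xi1_{Q_1})=\xi$ on $Q_{1/4}$. Multiplying by these functions shows that
$$|\check u|+|\nabla\check u|\le C\|u\|_{\tilde\omega}\,e^{-\tilde\omega}\qquad\text{if }\operatorname{supp}u\subset Q_{1/4}\text{ and }\tilde\omega\le2\omega+C.\tag{4.5}$$
For the same reason, the function
$$m_\lambda=\exp\big((\lambda-2)\,\varphi*(1_{Q_1}\log|\cdot|)\big)$$
equals $|\xi|^{\lambda-2}$ on $\operatorname{supp}W$. Both $m_\lambda$ and $\partial_\lambda m_\lambda$ are bounded in $\|\cdot\|_{2\omega}$. So is $\Theta(\cdot/4)$, because $\omega(4x)\ge2\omega(x)-C$. Now
$$\hat g_0=-m_\lambda\cos^2\Theta+m_\lambda\cos^2\Theta(\cdot/4),\qquad\hat g_1=m_\lambda\sin\Theta\cos\Theta .$$
By (4.5), the first assertion follows, and the last term of $\hat g_0$ contributes only $O(e^{-2\omega(x)})$.

It remains to treat $m_\lambda\Gamma(\Theta)$, where $\Gamma(t)=-\cos^2t$ or $\Gamma(t)=\sin t\cos t$. Split $Y=Y_1+Y_2$, where $Y_1$ contains the terms with $|n|\le D$. Put $\Theta_1=\Theta_0+\varphi_0Y_1$. Taylor's formula in the Banach algebra gives
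$$m_\lambda\Gamma(\Theta)=m_\lambda\Gamma(\Theta_1)+\hat GY_2+\varphi_0^2Y_2^2V,\qquad\hat G=m_\lambda\Gamma'(\Theta_1)\varphi_0,\quad\|V\|_\omega\le C.\tag{4.6}$$
The bounds on $\hat G$ follow from (4.4), applied to $\Theta_1$.

For $|n|,|n'|\ge D$, concavity gives
$$\omega(n)+\omega(n')-\omega(n+n')\ge2\omega(D)-\omega(2D)\ge cD/\log^3D .$$
Hence $\|Y_2^2\|_\omega\le Ce^{-\sqrt D}$. By (4.5), the last term of (4.6) is within the stated error.

For the other two terms, use the weight $\tilde\omega(x)=\omega(x)+\sqrt{|x|/D}$. We have $\|Y_1\|_{\tilde\omega}\le e\|Y\|_\omega$. By (4.5), both $G$ and $(m_\lambda\Gamma(\Theta_1))^\vee$ are $O(e^{-\tilde\omega})$. So the first term of (4.6) is within the error as well. The second term has inverse transform $\sum_{|n|>D}Z_na_nG(x-n)$. Its summands with $|x-n|>D^2$ add up to at most
$$C\sum_n\langle n\rangle^{-3}e^{-\omega(n)-\omega(x-n)-\sqrt D}\le Ce^{-\omega(x)-\sqrt D}.$$
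The remaining summands form $X(x)$. ∎

**Proposition 4.4.** *Let the $Z_n$ be uniformly distributed on $[-1,1]$, and independent apart from the relation $Z_n=Z_{-n}$. Almost surely, for each $\epsilon>0$ there is $C_\epsilon$ such that*
$$\Big|\sum_{x\in(z+d\mathbb Z^2)\cap Q_r\cap\Pi}\operatorname{sgn}g(x)\Big|\le C_\epsilon r^{1/2+\epsilon}$$
*for all $g\in\{g_0,g_1\}$, $\lambda\in[0,2]$, $z\in\mathbb R^2$, $d\in\{1,4\}$ and $r\ge1$, and all rectangles $\Pi$ of width at most $4$. The rectangles may have any orientation and may omit any of their sides.*

*Proof.* Fix $g$, $d$ and a rational $\epsilon\in(0,1/2)$. Let $J=\lceil r\rceil$ be large, and put $D=J^{\epsilon/5}$. We may assume $z\in[0,4]^2$. Write $x=z+dm$.

The terms with $|m|\le\sqrt J$ contribute $O(\sqrt J)$. The other indices form a set $I$ with $O(J)$ elements, which is cut out of $\{m\in\mathbb Z^2:\sqrt J<|m|\le2J\}$ by eight half-planes. A planar set of $n$ points has $O(n^2)$ intersections with half-planes, so there are at most $J^C$ such sets $I$.

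Fix one of them, and fix $(z,\lambda)$ in a $J^{-6}$-net of $[0,4]^2\times[0,2]$. Condition on the $Z_n$ with $|n|\le D$. The variables $X_m=X(z+dm)$, $m\in I$, from Lemma 4.3 are then symmetric. Call $m$ *small* if $|X_m|\le J^{-5}e^{-\omega(x)}$. For a lattice point $n$ nearest to $x$, the coefficient of $Z_n$ in $X_m$ is at least $cJ^{-3}e^{-\omega(x)}$. Hence $m$ is small with probability $O(J^{-2})$.

Each $X_m$ shares a variable $Z_n$ with $O(D^4)$ others. By greedy colouring, $I$ splits into $O(D^4)$ classes within which the $X_m$ are independent. Apply Hoeffding's inequality [10] in each class. Outside an event of probability $CD^4e^{-c\log^2J}$,
$$\Big|\sum_{m\in I}\operatorname{sgn}X_m\Big|+\#\{m\in I:m\text{ is small}\}\le CD^4\sqrt J\log J .$$
By a union bound and the Borel–Cantelli lemma, almost surely this holds for all large $J$, all $I$ and all points of the net.

For arbitrary $(z,\lambda)$, take the nearest point of the net. By Lemma 4.3, $g(z+dm)$ differs from the corresponding $X_m$ by $O(J^{-6}e^{-\omega(x)})$. The two therefore have the same sign unless $m$ is small. Since $D^4\log J\le J^\epsilon$, the claim follows. ∎

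## 5. Multi-scale component separation

We apply (2.2) to $\mathcal P_j+\mathcal C_j(\cdot-y)$ with $\Phi_1=\Psi$ and $\Phi_2=\Phi$. Thus $p=\Psi^*\mathcal P_j$ and $q=\Phi^*\mathcal C_j(\cdot-y)$. For a fixed exponent $\lambda$ and a fixed curve, define
$$E_j=\sup\|\mathcal P_j^\star-\mathcal P_j\|_2 .$$
The supremum runs over all positions $x_0,y\in\mathbb R^2$ and all minimizers. Put
$$\kappa=\begin{cases}2-\alpha&\text{for a segment},\\ \min\{2-\alpha,\,2/3\}&\text{for an oval},\end{cases}\qquad\qquad\kappa_0=\frac{2-\alpha}2 .$$

**Theorem 5.1.** *Let $1\le\alpha<2$ and $\epsilon>0$. The following estimates hold for all large $j$.*

*(i) For all frames of Subsections 4.2 and 4.3, $E_j\ge\exp(-2^{(\kappa+\epsilon)j})$.*

*(ii) There is a window $\Theta\in\mathcal G$ such that Gevrey frames built from it satisfy $E_j\le\exp(-2^{(\kappa-\epsilon)j})$. For these frames,*
$$\lim_{j\to\infty}\frac1j\log_2\log\frac1{E_j}=\kappa .$$

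*(iii) For all Gevrey frames, $E_j\le\exp(-2^{(\kappa_0-\epsilon)j})$.*

*(iv) There is a window $\Theta\in\mathcal G$ for which $E_j\ge\exp(-2^{\kappa_0j})$.*

*The windows in (ii) and (iv) do not depend on $\alpha$, $\lambda$, $\epsilon$ or the curve. If instead $\alpha=2$, then $E_j\ge c\min\{1,\|\mathcal P_j\|_2\}$ for every window and all large $j$.*

The relative errors of [4] differ from the absolute ones by powers of $R$, so they have the same exponents. Part (iii) includes the tensor-product windows of [4] when they are chosen in $\mathcal G$. The lower bounds remain true if the best minimizer is selected, since Proposition 3.3 needs only one minimizer.

The value $2/3$ has a simple explanation. Consider an arc of length $\ell/R$ through the point. On this arc the wavelet coefficients of the point can be as small as about $e^{-\ell}$. Cutting out the arc spreads its frequencies over an angle $1/\ell$, and at this angle the shearlet coefficients of the oval can be as small as about $e^{-R/\ell^2}$. An error below both quantities would fix both sign patterns in Proposition 3.3, and these patterns cannot match for all positions. The two quantities balance at $\ell=R^{1/3}=2^{2j/3}$.

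The proof of the theorem is given in Subsection 5.4. For the upper bounds, let $\alpha<2$, let the frames be Gevrey, and put $T=2^{\kappa'j}$ with $0<\kappa'<\kappa$. The clusters contain only the scales $j-1,j,j+1$. Set
$$\Lambda_1=\{(j',m):R(x_{j',m}-x_0)\in Q_T\},\qquad s=1_{\Lambda_1}\operatorname{sgn}p .$$
For a segment, put $\vartheta=1/M$, and let $\Lambda_2$ consist of the nine bands with $\iota={\rm v}$ and $|l|\le1$. For an oval, put
$$\vartheta=\frac{C_0}M+\Big(\frac TR\Big)^{1/2},\qquad\Lambda_2=\Big\{\eta:\min_\pm|(x_\eta-y-\sigma(t_\pm))\cdot\theta_b|\le C_1\vartheta^2\Big\},$$
where $b$ is the band of $\eta$ and $n(t_\pm)=\pm\theta_b$. We choose $C_0$ so that the spectrum of each band lies within the angle $C_0/M$ of $\pm\theta_b$. We choose $C_1$ to exceed the constant in Lemma 4.1(i) by $1$.

### 5.1. Estimate of cluster coherence

**Proposition 5.2.** *We have $\mu_1\le CTM^{-1/2}$ and $\mu_2\le C\vartheta M^{1/2}$. If the window satisfies the conclusion of Proposition 4.4, then $\mu_s\le C_\epsilon T^{1/2+\epsilon}M^{-1/2}$.*

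*Proof.* Only scales between $j-2$ and $j+2$ interact with the clusters. Fix $\phi_\eta^d$, and use the coordinates
$$z_1=R(x-x_0)\cdot\theta_b^\perp,\qquad z_2=R(x-x_\eta)\cdot\theta_b .$$
The centres of the wavelets in $\Lambda_1$ are covered by the rectangles $\Pi_k=[-2T,2T]\times[k,k+1)$, $k\in\mathbb Z$. Each rectangle contains $O(T)$ centres. Thus (4.2) gives $\mu_1\le CTM^{-1/2}\sum_k\langle k\rangle^{-2}$.

For $\mu_s$, also fix the scale $j'$. The number $\langle\psi_{j',m},\phi_\eta^d\rangle$ is the value of $U=4^{-j'}F_{j'}*\phi_\eta^d$ at $x_{j',m}$. By Lemma 4.2,
$$|\partial_{z_1}^{k_1}\partial_{z_2}^{k_2}U|\le CM^{-1/2-k_1}\langle z_2\rangle^{-2},\qquad k_1,k_2\in\{0,1\}.$$
Apply the fundamental theorem of calculus in both variables, starting from the lower left corner of $\Pi_k$. This writes $U1_{\Pi_k}$ as a superposition of indicator functions of subrectangles. Since $T\le M$, the total weight is at most $CM^{-1/2}\langle k\rangle^{-2}$. By (4.1) and Proposition 4.4, the sum of $s$ over each subrectangle is $O(T^{1/2+\epsilon})$. Summing over $k$ and $j'$ gives the bound on $\mu_s$.

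For $\mu_2$, fix a wavelet with centre $x$. By (4.2), each band contributes $O(M^{-1/2})$. This settles the case of a segment.

For an oval, put $u(t)=H(t)-(x-y)\cdot n(t)$ and $d=2C_1\vartheta^2$. If $|u(t_\pm)|>d$ for both signs, then all elements of $\Lambda_2$ in the band satisfy $|x-x_\eta|_b\ge T$. Such bands make a negligible total contribution.

To count the other bands, note that $u+u''=\varrho$. For $d<\frac12\min\varrho$, the functions $u\pm d$ are therefore support functions of convex bodies with interior points. Hence $\{u\le d\}$ and $\{u<-d\}$ are arcs, and $\{|u|\le d\}$ consists of at most two arcs. On these arcs $u''\ge\frac12\min\varrho$, so their lengths are $O(\sqrt d)=O(\vartheta)$. By Lemma 4.2(i), only $O(M\vartheta)$ bands remain. ∎

### 5.2. Sparse representation error

The following lemma holds for all windows and all $\alpha\in[1,2]$.

**Lemma 5.3.** *We have $\|\mathcal C_j\|_2^2\asymp R$, $\ \sum_\eta|q_\eta|^{1/2}\le CRM$, and $\|q\|_1\ge cRM^{-1/2}$.*

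*Proof.* Write
$$\|\mathcal C_j\|_2^2=\iint w(t)w(t')(F_j*F_j)(\sigma(t')-\sigma(t))\,dt\,dt'$$
and substitute $t'=t+u/R$. By dominated convergence,
$$R^{-1}\|\mathcal C_j\|_2^2\to\int w(t)^2\int_{\mathbb R}(W^2)^\vee(u\sigma'(t))\,du\,dt .$$
The inner integral is a positive multiple of the integral of $W^2$ over the normal line, so the limit is positive.

Only $O(M)$ bands meet the spectrum of $\mathcal C_j$. Cut the curve into $O(R)$ arcs of length at most $1/R$. By Lemma 4.2, an arc through $x$ contributes at most $C_NM^{-1/2}\langle|x-x_\eta|_b\rangle^{-N}$ to $q_\eta$. Subadditivity of the square root gives the second claim. Summing over the arcs, and using $|x|_b\ge|x|/L$, also gives $\|q\|_\infty\le CM^{1/2}$. The last claim follows from $\|q\|_1\ge\|q\|_2^2/\|q\|_\infty$ and the lower frame bound. ∎

**Proposition 5.4.** *For the clusters above, $\delta_1+\delta_2\le C_\nu\exp(-T^\nu)$.*

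*Proof.* Since $T$ is a power of $R$ and $\nu<1$ is arbitrary, we may ignore powers of $R$ and constant factors in the exponent. We have $\delta_1=\|1_{\Lambda_1^c}p\|_1$, so the bound on $\delta_1$ follows from (4.1) and (2.1).

By Lemma 5.3, $\delta_2\le CRM\sup_{\eta\notin\Lambda_2}|q_\eta|^{1/2}$. It therefore suffices to bound single coefficients.

For a segment, $\hat{\mathcal C}(\xi)=\hat w(\xi_1)$. On the relevant bands outside $\Lambda_2$ we have $|\xi_1|\ge cR/M\ge cM\ge T$. Now apply (2.1) to $w$.

For an oval, use Lemma 4.1 with $\theta=\theta_b$, and note that $R\vartheta^2\ge T$. Part (ii) of that lemma bounds the contribution of $\mathcal C^0$. If $\eta\notin\Lambda_2$, then $|x+y-x_\eta|_b\ge T$ for all $x\in\operatorname{supp}\mathcal C^\pm$. Lemma 4.2(ii) then bounds the contributions of $\mathcal C^\pm$. ∎

### 5.3. Lower bounds

In this subsection the frames need not be Gevrey. We first record that a bandlimited function is rarely very small.

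**Lemma 5.5.** *Let $u\ne0$ be bounded, with spectrum in a fixed ball. Suppose that $r\ge1$ and $\max_{|x|\le r}|u(x)|\ge e^{-r}\|u\|_\infty$. Then, for $0<\tau\le1/2$,*
$$\big|\{|x|\le r:\ |u(x)|\le\tau^{Cr}\|u\|_\infty\}\big|\le C\tau r^2 .$$

*Proof.* We use Cartan's estimate in the following form [14, Chapter I, Theorem 11]. Let $f$ be holomorphic on $\{|z|\le2e\rho\}$ with $f(0)=1$. Then, on $\{|z|\le\rho\}$ and outside discs whose radii add up to at most $4\tau\rho$,
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\tau}\Big)\log\max_{|z'|\le2e\rho}|f(z')| .$$
Let $x'$ attain the maximum in the hypothesis, and let $\theta$ be a unit vector. The function $f(z)=u(x'+z\theta)/u(x')$ is entire, and $|f(z)|\le e^{r+C|z|}$. Apply the estimate with $\rho=2r$, and integrate in polar coordinates around $x'$. ∎

Fix a Schwartz probability density $\zeta$ on $\mathbb R^2$ with spectrum in $\{|\xi|\le10^{-3}\}$. For $\ell\ge1$ and $n\in\mathbb Z^2$, put
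$$\zeta_n(x)=\zeta(Rx/\ell-n),\qquad h_n=\zeta_n\,\mathcal C_j(\cdot-y),\qquad S_\eta=\sum_n|\langle h_n,\phi_\eta\rangle| .$$
By Poisson summation, $\sum_n\zeta_n=1$. The spectrum of $h_n$ meets only the scales $j-1,j,j+1$. Let $\Delta\asymp E_j$ be the number in Proposition 3.3 for $E=E_j$.

**Lemma 5.6.** *There are constants $K_0,C_*$ with the following property. Let $K\ge K_0$ and $r=K\ell$, and suppose that $\Delta\le R^{\lambda-1}r^{-C_*r}$. Then, for every $y$,*
$$\|q\|_1\le C_NR\,(r^{-4}+K^{-N})+2\sum_{|q_\eta|\le\Delta}S_\eta,\tag{5.1}$$
*where $C_N$ is independent of $K$ and $\ell$.*

*Proof.* For each $n$, apply Proposition 3.3 with $h=h_n$ and $x_0=(\ell n+u)/R$, where $u$ is random with density $\zeta$. Note that $q$ does not depend on $x_0$.

We claim that $\mathbb E\langle\operatorname{sgn}p,\Psi^*h_n\rangle=0$. At a fixed scale $j'$, the sign of $p_{j',m}$ is a bounded function of $x_{j',m}-x_0$. Its expectation is therefore $V(x_{j',m})$, where $V$ is bounded and has spectrum in $\{|\xi|\le10^{-3}R\}$. The spectrum of the Schwartz function $V\cdot(F_{j'}*h_n)$ lies within $10^{-3}R$ of $\operatorname{supp}W_{j'}$, so it avoids $4^{j'}\mathbb Z^2$. By Poisson summation, the values of this function at the points $x_{j',m}$ add up to zero. This proves the claim.

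Since $\sum_n\langle\operatorname{sgn}q,\Phi^*h_n\rangle=\|q\|_1$, we obtain
$$\|q\|_1\le2\sum_n\sum_{j',m}\mathbb P\big(|p_{j',m}|\le\Delta\big)\,|\langle h_n,\psi_{j',m}\rangle|+2\sum_{|q_\eta|\le\Delta}S_\eta .$$

Suppose first that $|Rx_{j',m}-\ell n|\le r$. Apply Lemma 5.5 to $g_0$ and $g_1$, with radius $8r$ and $\tau=r^{-6}$. By (4.1), the probability is at most $Cr^{-4}+\mathbb P(|u|>r)\le C'r^{-4}$. Moreover,
$$\sum_n\|\Psi^*h_n\|_1\le\int|\mathcal C_j(x-y)|\sum_{|j'-j|\le1}\sum_m|\psi_{j',m}(x)|\,dx\le CR\|\mathcal C_j\|_1\le C'R .$$
For the remaining indices, every $x$ satisfies $|Rx/\ell-n|>K/2$ or $R|x-x_{j',m}|>K/2$. By the decay of $\zeta$ and of the wavelets, these indices contribute at most $C_NRK^{-N}$. ∎

**Proposition 5.7.** *For both types of curves, all $\alpha\in[1,2]$ and all $\epsilon>0$,*
$$E_j\ge\min\{1,R^{\lambda-1}\}\exp(-C_\epsilon M^{1+3\epsilon}).$$

*Proof.* Take $K=K_1M^\epsilon$ with a large constant $K_1$, and take $\ell=KM$. Then $\zeta_n$ is almost constant on each shearlet. We claim that
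$$\sum_n\sum_\eta\big|\langle h_n,\phi_\eta\rangle-\zeta_n(x_\eta)q_\eta\big|\le CK^{-1}\|q\|_1 .\tag{5.2}$$
Expand $\mathcal C_j(\cdot-y)=\sum_{\eta'}q_{\eta'}\phi_{\eta'}^d$, and fix $\eta'$. The spectrum of $\zeta_n$ lies in $\{|\xi|\le10^{-3}/L\}$. Hence $\langle(\zeta_n-\zeta_n(x_\eta))\phi_{\eta'}^d,\phi_\eta\rangle$ vanishes unless $\eta$ lies in one of $O(1)$ bands. For each such band $b$,
$$\sum_{\eta\in b}\sum_n|\zeta_n(x)-\zeta_n(x_\eta)|\,|\phi_\eta(x)|\le\frac CK\sum_{\eta\in b}|x-x_\eta|_b|\phi_\eta(x)|\le\frac{C'}KRM^{-1/2}.$$
Since $\|\phi_{\eta'}^d\|_1\le CM^{1/2}/R$, this proves (5.2).

By (5.2) and Lemma 5.3,
$$\sum_{|q_\eta|\le\Delta}S_\eta\le CK^{-1}\|q\|_1+C\Delta^{1/2}RM .$$
Suppose that the hypothesis of Lemma 5.6 holds. Use (5.1) with $N\ge1/\epsilon$, and recall that $\|q\|_1\ge cRM^{-1/2}$. For large $K_1$, all terms except the one containing $\Delta^{1/2}$ are absorbed into the left side. This gives $\Delta\ge cM^{-3}$. In either case,
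$$\Delta\ge\min\{cM^{-3},\,R^{\lambda-1}r^{-C_*r}\},\qquad r=K_1^2M^{1+2\epsilon},$$
and the proposition follows. ∎

For an oval we can use pieces that are much shorter than a shearlet.

**Proposition 5.8.** *Let $\mathcal C$ be an oval, $1\le\alpha\le4/3$ and $\epsilon>0$. Then $E_j\ge\exp(-R^{1/3+2\epsilon})$ for all large $j$.*

*Proof.* Suppose that the bound fails for some large $j$. Take $\ell=R^{1/3}\le M$ and $K=R^\epsilon$. Then Lemma 5.6 applies, and the first term on the right of (5.1) tends to zero. On the other hand, $\|q\|_1\ge cR^{3/4}$. We obtain a contradiction by integrating (5.1) over $y\in[0,1]^2$.

We have
$$S_\eta\le\int|\mathcal C_j(x-y)||\phi_\eta(x)|\,dx\le CR^{1/2}\|\phi_b\|_2 .\tag{5.3}$$
By the first inequality, the indices with $|x_\eta|$ larger than a suitable constant make a negligible total contribution. There are $O(R^2)$ other indices at the three relevant scales. It suffices to show, for each of them, that
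$$\int_{[0,1]^2}S_\eta\,1_{\{|q_\eta|\le\Delta\}}\,dy\le CR^{-3}.\tag{5.4}$$
By (5.3), we may assume $\|\phi_b\|_2\ge R^{-4}$.

*Step 1: localization of $S_\eta$.* Let $\vartheta=C_2/\ell$, with $C_2$ so large that the spectra of all $\zeta_n\phi_\eta$ lie within the angle $\vartheta$ of $\pm\theta_b$. Split $\mathcal C$ as in Lemma 4.1, and put
$$B^\pm=\{x:|x-\sigma(t_\pm)|_b\le C_3\ell\}.$$
We have $R\vartheta^2=C_2^2\ell$ and $\vartheta/L\le C_2\ell$. So for large $C_3$, the support of $\mathcal C^\pm$ lies in the concentric ball of half the radius. The sets $B^\pm$ have area $O(\ell^2L/R)=o(1)$. They are disjoint, because the oval has positive width.

If $x_\eta-y\notin B^+\cup B^-$, then $S_\eta$ is negligible. For the contributions of $\mathcal C^\pm$, this follows from $|F_j|*|\phi_b|\le C_NR\langle|\cdot|_b\rangle^{-N}$. For $\mathcal C^0$, only the part $f^0$ of $F_j*\mathcal C^0$ with spectrum within the angle $\vartheta$ of $\pm\theta_b$ matters. It contributes at most $\|f^0\|_2\|\phi_b\|_2$, which is negligible by Lemma 4.1(ii).

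*Step 2: the coefficients are rarely small on $B^\pm$.* We have $q_\eta=U(x_\eta-y)$, where $U=\mathcal C_j*\phi_b$. Put $U^\pm=F_j*\mathcal C^\pm*\phi_b$.

The function $\hat\phi_b$ is $W_{j'}$ times a function of the direction, and $W_jW_{j'}$ does not vanish identically on any ray. Polar coordinates and compactness give $\|F_j*\phi_b\|_2\ge c\|\phi_b\|_2$. By Lemma 4.1(ii), $\|U^\pm\|_2\ge cR^{-9/2}$.

The $L^2$ norm of $U^\pm$ outside $B^\pm$ is negligible, and $U-U^\pm$ is negligible on $B^\pm$. Hence
$$\max_{B^\pm}|U|\ge cR^{-9/2},\qquad\text{while}\quad\|U\|_\infty\le CR .$$
In the coordinates $(Rx\cdot\theta_b,\,x\cdot\theta_b^\perp/L)$, the spectrum of $U$ lies in a fixed ball. Apply Lemma 5.5 in these coordinates, centred at $\sigma(t_\pm)$, with radius $C_3\ell$ and $\tau=R^{-4}$. It shows that
$$|U|\ge\exp(-C\ell\log R)>\Delta$$
on $B^\pm$, outside a set of area at most $R^{-4}$.

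Steps 1 and 2, together with (5.3), prove (5.4). ∎

Finally, we choose the numbers $Z_n$ so that the tails of the point resemble a plane wave.

**Proposition 5.9.** *Let $\alpha<2$, and let $\Theta$ be the window (4.3) with $Z_n=\cos(2\pi\xi^0\cdot n)$. Let $x_0=0$. Then, for all large $j$ and all $y$, every minimizer satisfies $\|\mathcal P_j^\star-\mathcal P_j\|_2\ge e^{-\sqrt M}$.*

*Proof.* Put $\ell=\sqrt M\log M$ and $D=\log^4M$. Consider the lattice points
$$\mathcal A=\{x\in\mathbb Z^2:\ \ell^{1/2}\le|x|\le\ell\sqrt{\log M}\}.$$
For $x\in\mathcal A$ and $|n-x|\le D^2$,
$$|\log(a_n/a_x)|\le C|n-x|/\log^2M\le\tfrac12\omega(n-x).$$
By Lemma 4.3, dominated convergence and Poisson summation, for $g\in\{g_0,g_1\}$ we have, uniformly on $\mathcal A$,
$$\frac{g(x)}{a_x}=\sum_nZ_nG(x-n)+o(1)=\hat G(\xi^0)\cos(2\pi\xi^0\cdot x)+o(1).\tag{5.5}$$
Here $\hat G(\xi^0)\ge c$, and the cosine takes only finitely many values. Also $a_x\ge\exp(-C\sqrt{M/\log M})$ on $\mathcal A$.

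Suppose that some minimizer has error below $e^{-\sqrt M}$. Apply Proposition 3.3 with $E=e^{-\sqrt M}$ and
$$h(x)=R\,\zeta(Rx/\ell)\cos(2\pi R\xi^0\cdot x).$$
Only the scales $j'=j-1,j$ meet the spectrum of $h$. Expanding $W_{j'}$ around $\pm R\xi^0$ gives, with $x=Rx_{j',m}$ and constants $c_{j-j'}>0$,
$$\langle h,\psi_{j',m}\rangle=c_{j-j'}\,\zeta(x/\ell)\cos(2\pi\xi^0\cdot x)+O\big(\ell^{-1}\langle x/\ell\rangle^{-3}\big).$$
The error terms, and the terms with $x\notin\mathcal A$, have total $l_1$ norm $o(\ell^2)$. At each $x\in\mathcal A$ where the cosine is nonzero, (4.1) and (5.5) show that $p_{j',m}$ has the sign of the cosine and that $|p_{j',m}|>\Delta$. Therefore
$$\langle\operatorname{sgn}p,\Psi^*h\rangle\ge c\ell^2,\qquad\|1_{\{|p|\le\Delta\}}\Psi^*h\|_1=o(\ell^2).$$

The spectrum of $h$ meets $O(M/\ell)$ bands. Each contributes at most $CRM^{-1/2}\|h\|_1\le CM^{-1/2}\ell^2$ to $\|\Phi^*h\|_1$. Thus $\|\Phi^*h\|_1\le C\ell\sqrt M=o(\ell^2)$. This contradicts Proposition 3.3. ∎

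### 5.4. Proof of main theorem

Part (i) follows from Proposition 5.7 when $\kappa=2-\alpha$, and from Proposition 5.8 otherwise. The statement for $\alpha=2$ is Proposition 5.7 with $M=1$. Part (iv) is Proposition 5.9.

For the upper bounds, Proposition 5.2 gives
$$\mu_2\le C\Big(M^{-1/2}+\Big(\frac{TM}R\Big)^{1/2}\Big),\qquad\mu_1\mu_2\le C\Big(\frac TM+\Big(\frac{T^3}R\Big)^{1/2}\Big).$$
For a segment, the second summand is absent from both bounds. Since $\kappa'<\kappa$ and $M^2\le R$, both $\mu_2$ and $\mu_1\mu_2$ tend to zero.

If $\kappa'<\kappa_0$, then $\mu_s\le\mu_1\to0$ for all Gevrey frames. If the window is a realization of (4.3) for which the conclusion of Proposition 4.4 holds, then Proposition 5.2 gives $\mu_s\to0$ for every $\kappa'<\kappa$. In both cases, Theorem 3.2 and Proposition 5.4 yield
$$E_j\le C_\nu\exp(-2^{\nu\kappa'j})$$
for large $j$. Taking $\nu$ close to $1$, and $\kappa'$ close to $\kappa_0$ or $\kappa$, proves (iii) and (ii). ∎

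**Remark 5.10.** The upper bounds also hold for the model $\mathcal P=\sum_ic_i|x-x_i|^{-\lambda_i}$ of [4], with finitely many fixed distinct points. Let $\Lambda_1$ be the union of the individual clusters, which are disjoint for large $j$. On each cluster, let $s$ be the sign of the coefficients $p^i$ of the corresponding summand. Then $\mu_1$ and $\mu_s$ are at most the sums of the individual quantities. Also $\delta_1\le\sum_i(\|p^i\|_1-\langle s,p^i\rangle)$, which is at most twice the sum of the individual representation errors.

## 6. Conclusions and future directions

No window makes the algorithm exact for all positions, but a suitable window makes its error doubly exponentially small. The best exponent is $\kappa$. Among Gevrey frames the worst exponent is $\kappa_0$. Both are attained within the family (4.3), so windows with the same regularity bounds can perform very differently, depending on the signs of their tails.

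Several questions remain. We have not determined the factor $2^{o(j)}$ in $\log(1/E_j)$. Our optimal window is neither explicit nor a tensor product, and we do not know the best exponent among tensor-product windows. Finally, the lower bound in Theorem 5.1(i) is a worst case over positions, which may vary with $j$. A fixed point at positive distance from the curve may admit a faster rate.
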